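\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{a4wide}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Two Short Proofs on Gaussian Marginals of Non-Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Grupel's Berry--Esseen bound for unconditional isotropic densities that become log-concave on the positive orthant under the substitution $x_k\mapsto x_k^\kappa$, $\kappa>1$. The Pr\'ekopa--Leindler inequality bounds the characteristic function directly, so neither a thin-shell estimate nor the classical Berry--Esseen theorem is needed. We also simplify and strengthen Grupel's counterexample: for each $0<p<1$ and all sufficiently large dimensions, a union of three ellipsoids is a $p$-convex body with no approximately Gaussian marginal.
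\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be a random vector, let $\theta$ belong to the unit sphere $S^{n-1}$, and let $G$ be a standard Gaussian variable. We call $X$ \emph{isotropic} if it is centered with identity covariance, and \emph{unconditional} if changing the signs of any of its coordinates preserves its law. Klartag's central limit theorem \cite{K1}, conjectured in \cite{ABP,BV}, says that if $X$ is isotropic and uniform in a convex body of high dimension, then $\theta\cdot X$ is nearly Gaussian for most $\theta$. Grupel \cite{G} asked how much of this survives without convexity. The following is the main theorem of \cite{G}.

\begin{theorem}\label{thm:main}
Let $\kappa>1$. Suppose that $X$ is unconditional and isotropic, with density $e^{-u}$, where $u:\bR^n\to(-\infty,\infty]$ and $y\mapsto u(y_1^\kappa,\dots,y_n^\kappa)$ is convex on $[0,\infty)^n$. Then for all $\theta\in S^{n-1}$ and $t\in\bR$,
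$$\left|\bP(\theta\cdot X\ge t)-\bP(G\ge t)\right|\le C_\kappa\sum_{k=1}^n|\theta_k|^3,$$
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

With $\kappa=1/p$, this covers the uniform measure on the isotropic dilate of the unit ball of $\ell_p^n$, $0<p<1$.

The shortest earlier route that we know goes through the variance of $\sum\theta_k^2X_k^2$, and has three steps. First, the variance is bounded by Klartag's weighted Poincar\'e inequality. Its quickest proof \cite[Section 6]{K3} applies the Brascamp--Lieb inequality after a change of variables, with an approximation argument when $u$ is not smooth; see \cite{CG,KM} for related inequalities. Second, Borell's lemma \cite{Bo} bounds the moments of the coordinates. Third, the variance bound is turned into a normal approximation. In \cite{G}, following \cite{K2}, this is done by applying the Berry--Esseen theorem conditionally on the $|X_k|$ and then comparing a Gaussian mixture with $G$. One may instead quote the inequality of Goldstein and Shao \cite{GS}.

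Our proof does not use this variance. We observe that the error in the characteristic function of $\theta\cdot X$ is controlled by the expectation of a single positive product $\prod F(s|\theta_kX_k|)$. The Pr\'ekopa--Leindler inequality bounds this expectation as well as if the coordinates were independent, up to the constant in the cubic term. Esseen's smoothing inequality then ends the proof. These two textbook inequalities are all that we quote, and they already underlie the earlier route: the first yields the Brascamp--Lieb inequality \cite{BL} and Borell's lemma, and the second is the starting point of the classical proof of the Berry--Esseen theorem. No smoothness of $u$ is required.

Several ingredients are borrowed. The change of variables, and the idea that its Jacobian supplies strict convexity, are Klartag's \cite[Section 6]{K3}. Bobkov and Nazarov \cite{BN} applied the Pr\'ekopa--Leindler inequality on the orthant to unconditional bodies. Lemma \ref{lem:PL} below is a form of Maurey's property $(\tau)$, obtained as in \cite{M,BL}, and combining such an inequality with Jensen's is standard (compare \cite{BG}). What we add is the application to the characteristic function, through Lemma \ref{lem:scalar} and inequality \eqref{eq:compare}.

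The second result of \cite{G} is negative. For $0<p<1$, a body $K=-K$ is \emph{$p$-convex} if $\lambda^{1/p}x+(1-\lambda)^{1/p}y\in K$ whenever $x,y\in K$ and $0<\lambda<1$. Grupel constructed a $\frac12$-convex body in dimension $N=n+n^{5/2}\log^2n$ whose marginals, for large $n$, are far from Gaussian in all directions of an $n$-dimensional subspace. We prove this for the whole space. Write $d_L$ for the L\'evy distance, which metrizes convergence in distribution.

\begin{theorem}\label{thm:counter}
For each $0<p<1$ there are $c_p>0$ and $N_p$ with the following property. For every $N\ge N_p$ there is a $p$-convex body $K\subset\bR^N$, a union of three ellipsoids, such that a random vector $X$ uniform in $K$ satisfies
$$d_L(\theta\cdot X,\Gamma)\ge c_p$$
for every $\theta\in S^{N-1}$ and every Gaussian variable $\Gamma$, of any mean and variance.
\end{theorem}

The Kolmogorov and total variation distances are at least $d_L$, and the Wasserstein distance is at least $d_L^2$ (see \cite{GSu}). Thus \cite[Theorem 1.2]{G} follows on taking $p=\frac12$ and any $n$-dimensional subspace. As in \cite{G}, the marginals are close to non-trivial scale mixtures of Gaussians. Our construction needs no $p$-convex functions and no asymptotic evaluation of integrals.

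Throughout, $|\cdot|$ is the Euclidean norm, and a subscript on a constant shows the only parameter on which it depends.

\section{Unconditional Densities}

We use the following two classical results.

\medskip\noindent
\emph{The Pr\'ekopa--Leindler inequality} (see \cite{Ga}). If $f,g,h:\bR^n\to[0,\infty)$ are measurable and $f(y)g(z)\le h\left(\frac{y+z}{2}\right)^2$ for all $y,z$, then $\int f\int g\le\left(\int h\right)^2$. (By truncation, $f$ and $g$ need not be assumed integrable.)

\medskip\noindent
\emph{Esseen's smoothing inequality} \cite[Section XVI.3]{F}. If $W$ is a centered random variable with characteristic function $\varphi$, then for every $T>0$,
\begin{equation}\label{eq:esseen}
\sup_t|\bP(W\le t)-\bP(G\le t)|\le\frac1\pi\int_{-T}^{T}\frac{|\varphi(s)-e^{-s^2/2}|}{|s|}\,ds+\frac4T .
\end{equation}

Let $X$ be as in Theorem \ref{thm:main}. Put $Y=(|X_1|^{1/\kappa},\dots,|X_n|^{1/\kappa})$ and
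$$w(v)=(\kappa-1)\log\frac{(1+v)^2}{4v}\ \ge 0\qquad(v>0).$$

\begin{lemma}\label{lem:PL}
Let $f,g,h:(0,\infty)^n\to[0,\infty)$ be measurable, and suppose that for all $y,z$,
$$f(y)g(z)\le h\left(\frac{y+z}{2}\right)^2\prod_{k=1}^ne^{w(y_k/z_k)}.$$
Then $\bE f(Y)\,\bE g(Y)\le(\bE h(Y))^2$.
\end{lemma}

\begin{proof}
The density of $Y$ on $(0,\infty)^n$ is $\rho(y)=(2\kappa)^ne^{-u(y_1^\kappa,\dots,y_n^\kappa)}\prod_ky_k^{\kappa-1}$. The exponential factor is log-concave, and $(y_kz_k)^{\kappa-1}e^{w(y_k/z_k)}=\left(\frac{y_k+z_k}{2}\right)^{2(\kappa-1)}$. Hence
$$\rho(y)\rho(z)\prod_{k=1}^ne^{w(y_k/z_k)}\le\rho\left(\frac{y+z}{2}\right)^2.$$
Apply the Pr\'ekopa--Leindler inequality to $f\rho$, $g\rho$, $h\rho$, extended by zero to $\bR^n$.
\end{proof}

The case of Borell's lemma that we need is immediate. Since $y_k^{4\kappa}\le(y_k+z_k)^{4\kappa}$, we may take $f(y)=y_k^{4\kappa}$, $g=1$ and $h(y)=(2y_k)^{2\kappa}$. This gives $\bE X_k^4\le16^\kappa(\bE X_k^2)^2=16^\kappa$, so by Cauchy--Schwarz
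\begin{equation}\label{eq:moment}
\bE|X_k|^3\le4^\kappa .
\end{equation}

The next lemma is a calculus inequality for the function
$$F(a)=e^{-a^2/2}+\left|\cos a-e^{-a^2/2}\right|\qquad(a\ge0).$$
Clearly $0<F\le3$. Moreover,
\begin{equation}\label{eq:F}
\log F(a)\le-a^2/2+a^3.
\end{equation}
Indeed, for $a\ge2$ the right side exceeds $\log3$. For $a\le2$, both $\cos a$ and $e^{-a^2/2}$ lie between $1-a^2/2$ and $1-a^2/2+a^4/8$, so $F(a)\le1-a^2/2+a^4/4\le 1-a^2/2+a^3$.

\begin{lemma}\label{lem:scalar}
There is $A_\kappa>0$ such that for all $b\ge0$ and $v>0$,
$$\log F(v^\kappa b)+b^2/2\le A_\kappa b^3+w(v).$$
\end{lemma}

\begin{proof}
Choose $R\ge1$, depending only on $\kappa$, such that $w(v)\ge2$ whenever $v^\kappa\ge R$. For such $v$ the left side is at most $\log3+\frac12+b^3\le b^3+w(v)$.

If $v^\kappa<R$, then by \eqref{eq:F} the left side is at most $R^3b^3+b^2x/2$, where $x=1-v^{2\kappa}$. This suffices when $v\ge1$, as then $x\le0$. When $v<1$ we have $0<x<1$ and $x\le2\kappa(1-v)$, so the inequality $\log r\ge1-1/r$ gives
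$$w(v)\ge(\kappa-1)\left(\frac{1-v}{1+v}\right)^2\ge\delta^2x^2,\qquad\text{where }\delta=\frac{\sqrt{\kappa-1}}{4\kappa}.$$
Considering separately $b\ge\delta x$ and $b<\delta x$, we get $b^2x\le b^3/\delta+\delta^2x^3\le b^3/\delta+w(v)$. Thus $A_\kappa=R^3+1/\delta$ works in all cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varphi$ be the characteristic function of $\theta\cdot X$, and let $L=4^\kappa A_\kappa\sum_k|\theta_k|^3$. Fix $s\ge0$ and put $a_k=s|\theta_kX_k|$, so that $\bE\sum_ka_k^2=s^2$. Averaging over the signs of the coordinates gives $\varphi(s)=\bE\prod_k\cos a_k$.

Let $P=\prod_ke^{-a_k^2/2}$. Write $\cos a_k=e^{-a_k^2/2}+(\cos a_k-e^{-a_k^2/2})$ and expand the product. The triangle inequality shows that $\left|\prod_k\cos a_k-P\right|\le\prod_kF(a_k)-P$. Also $\bE P\ge e^{-s^2/2}$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:compare}
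\left|\varphi(s)-e^{-s^2/2}\right|\le\bE\Big|\prod_k\cos a_k-P\Big|+\left(\bE P-e^{-s^2/2}\right)\le\bE\prod_kF(a_k)-e^{-s^2/2}.
\end{equation}

To bound the last expectation, set $b_k(y)=s|\theta_k|y_k^\kappa$, so that $b_k(Y)=a_k$, and
$$f(y)=\prod_kF(b_k(y)),\qquad g(z)=\exp\sum_k\left(\tfrac12b_k(z)^2-A_\kappa b_k(z)^3\right).$$
Lemma \ref{lem:scalar}, with $b=b_k(z)$ and $v=y_k/z_k$, shows that $f(y)g(z)\le\prod_ke^{w(y_k/z_k)}$. Hence $\bE f(Y)\,\bE g(Y)\le1$ by Lemma \ref{lem:PL}. By Jensen's inequality and \eqref{eq:moment}, $\bE g(Y)\ge e^{s^2/2-Ls^3}$. Thus
$$\bE\prod_kF(a_k)\le e^{-s^2/2+Ls^3}.$$

Insert this in \eqref{eq:compare} and use $e^r-1\le re^r$. For $0\le s\le T:=1/(4L)$ we obtain
$$\left|\varphi(s)-e^{-s^2/2}\right|\le Ls^3e^{-s^2/2+Ls^3}\le Ls^3e^{-s^2/4}.$$
Since $\varphi$ is even, \eqref{eq:esseen} yields
$$\sup_t|\bP(\theta\cdot X\le t)-\bP(G\le t)|\le\frac{2L}{\pi}\int_0^\infty s^2e^{-s^2/4}\,ds+16L\le19L.$$
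Both variables are symmetric, so this is the theorem, with $C_\kappa=19\cdot4^\kappa A_\kappa$.
\end{proof}

\begin{remark}
The constant $C_\kappa$ is unspecified in \cite{G}, and we have not optimized it. Ours is exponential in $1/(\kappa-1)$ as $\kappa\to1$. In that regime the longer route through \cite{K3,GS} gives a better constant.
\end{remark}

\section{A $p$-Convex Counterexample}

We take three ellipsoids of equal volume. They are close enough for their union to be $p$-convex, yet in high dimension they are almost disjoint.

Fix $0<p<1$ and define $\varepsilon>0$ by $e^{4\varepsilon}=2^{1/p}-1$. For $N\ge2$ choose $d_1,\dots,d_N$ with $1\le|d_k|\le2$ and $\sum_kd_k=0$: use pairs $(1,-1)$, and one triple $(1,1,-2)$ if $N$ is odd. Let $D$ be the diagonal matrix with entries $e^{\varepsilon d_k}$, so that $\det D=1$. Put
$$\cE_j=\{x\in\bR^N:\ |D^{-j}x|^2\le N\}\quad(j=-1,0,1),\qquad K=\cE_{-1}\cup\cE_0\cup\cE_1 .$$

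\begin{prop}\label{prop:convex}
The body $K$ is $p$-convex.
\end{prop}

\begin{proof}
Clearly $K=-K$, and $\cE_i\subseteq e^{4\varepsilon}\cE_j$ for all $i,j$. Let $x\in\cE_j$ and $y\in\cE_i$. By symmetry we may assume that $\lambda\ge\frac12$. Then
$$\lambda^{1/p}x+(1-\lambda)^{1/p}y\in\left(\lambda^{1/p}+e^{4\varepsilon}(1-\lambda)^{1/p}\right)\cE_j .$$
The scalar factor is convex in $\lambda$ and equals $1$ at $\lambda=\frac12$ and at $\lambda=1$. Hence it is at most $1$.
\end{proof}

\begin{prop}\label{prop:mixture}
Let $X$ be uniform in $K$. Let $Z$ be uniform in the ball $\cE_0$, and let $J$ be uniform in $\{-1,0,1\}$ and independent of $Z$. The total variation distance between $X$ and $D^JZ$ is at most $(\cosh\varepsilon)^{-N/2}$.
\end{prop}

\begin{proof}
Let $V$ be the common volume of the $\cE_j$. For $i\ne j$, averaging the two defining inequalities shows that $\cE_i\cap\cE_j$ lies in the ellipsoid
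$$\Big\{x:\ \sum_ke^{-(i+j)\varepsilon d_k}\cosh\big((i-j)\varepsilon d_k\big)\,x_k^2\le N\Big\}.$$
Since $\sum_kd_k=0$ and $|d_k|\ge1$, its volume is at most $\eta V$, where $\eta=(\cosh\varepsilon)^{-N/2}$. Thus $\vol K\ge3V(1-\eta)$. On $K$, the density of $D^JZ$ is at least $1/(3V)\ge(1-\eta)/\vol K$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Suppose that no $c_p$ and $N_p$ work for these bodies. Then, along a sequence of dimensions $N\to\infty$, there are $\theta_N\in S^{N-1}$ and Gaussian variables $\Gamma_N$ with $d_L(\theta_N\cdot X,\Gamma_N)\to0$. Passing to a subsequence, assume that $|D^j\theta_N|\to\sigma_j\in[e^{-2\varepsilon},e^{2\varepsilon}]$ for $j=-1,0,1$. We have $\sigma_0=1$, whereas $\sigma_{-1}^2+\sigma_1^2>2$, because
$$|D^{-1}\theta|^2+|D\theta|^2=2\sum_k\theta_k^2\cosh(2\varepsilon d_k)\ge2\cosh2\varepsilon\qquad(\theta\in S^{N-1}).$$
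So the random variable $\sigma_J$ is not constant.

By rotation invariance, $\theta_N\cdot D^JZ$ has the law of $|D^J\theta_N|Z_1$. The density of $Z_1$ is proportional to $(1-t^2/N)_+^{(N-1)/2}$, so $Z_1\to G$ in distribution. By Proposition \ref{prop:mixture}, $\theta_N\cdot X$ converges in distribution to $\sigma_JG$, with $J$ and $G$ independent. Hence so does $\Gamma_N$. A limit in distribution of Gaussian variables is Gaussian, possibly degenerate. But $\sigma_JG$ is centered and
$$\bE(\sigma_JG)^4=3\,\bE\sigma_J^4>3\left(\bE\sigma_J^2\right)^2=3\left(\bE(\sigma_JG)^2\right)^2,$$
so it is not Gaussian. This contradiction proves the theorem.
\end{proof}

\begin{remark}
An invertible linear map preserves $p$-convexity, and it preserves the set of marginals up to scaling. The Kolmogorov distance to the family of all Gaussian laws is scale invariant. Hence the lower bound $c_p$ for that distance also holds when $K$ is put in isotropic position.
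\end{remark}

\end{document}
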